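# A Short Proof of Near-Optimality for Budgeted Data Exchange with Monotone Submodular Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots with a limited communication budget can verify only some of their candidate loop closures. Tian et al. modeled the choice as maximizing a normalized, monotone, submodular function over the edge sets that have a vertex cover within budget. They reduced this problem to submodular maximization over vertices with no loss in approximation factor, and then cited known greedy guarantees. We give a short, self-contained proof of both the reduction and the guarantees, under the same assumptions. One covering inequality yields the reduction and the progress of each greedy step. One estimate for the greedy run then gives the factor $1-1/e$ for unit vertex weights. For arbitrary positive weights, it gives more than $\frac12(1-1/e)$ for the better of two greedy runs, and $1-1/e$ when starting pairs are enumerated. The guarantees are known, and the contribution is the proof.

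## I. Introduction

A team of robots builds a common map by finding places that several of its members have visited. A suspected match between two observations can be checked only after one of them has been transmitted. If observations are vertices and suspected matches are edges, the cost of checking a set of matches is therefore the weight of its lightest vertex cover [2].

Tian et al. [1] ask for the most valuable set of matches within a given cost, where value is normalized, monotone, and submodular (NMS). Their main result [1, Theorems 1 and 2] says that the induced objective on vertices is also NMS, and that approximation factors transfer from vertices to edges. Its proof uses three auxiliary lemmas. The numerical guarantees then rest on four cited results [7, 8, 9, 11].

We prove the whole chain from the definitions with two lemmas. The simplification comes from two choices.

- The inequality that a greedy analysis needs anyway is stated for an *edge set* covered by *blocks of vertices*. With no blocks it gives monotonicity and the reduction, with two blocks it gives submodularity, and with singleton blocks it bounds a greedy step.
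- The set against which a greedy run is measured is fixed *before* the run, so that its vertices remain affordable for as long as the analysis needs them. We never have to ask whether, or when, an optimal vertex is rejected.

*Notation.* We write $S+v$ and $S-v$ for adding and removing an element, and $w(S)\triangleq\sum_{v\in S}w(v)$. For a set function $f$, let $f(C\mid S)\triangleq f(S\cup C)-f(S)$. Braces around singletons are omitted. Throughout, $\gamma\triangleq1-1/e$.

## II. Related Work

We discuss only the work that bears on the proof. See [3, 4] for extensions of the model to computation budgets.

The passage from edge values to vertex values is an instance of inducing a polymatroid through a bipartite graph, a classical construction [5], [6, Chapter 44]. The usual proof, which is also the one in [1], compares the neighborhoods of unions and intersections. It can be written in a few lines, and we claim no substantial saving on that step taken alone. Our saving is in the complete argument, where that step no longer needs its own proof.

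Nemhauser et al. [7] analyze the greedy algorithm under a cardinality constraint. Our Lemma 1 is a block form of their basic inequality, and the geometric decay in Lemma 2 is their argument in its standard weighted form. Leskovec et al. [9] obtain $\gamma/2$ under a knapsack constraint from two greedy runs. The better constant $\gamma/(1+\gamma)$ below goes back to Cohen and Katzir [15]. Baliga et al. [16] determine the exact ratio, about $0.42944$, with computer assistance.

Sviridenko [11], building on Khuller et al. [10], reaches $\gamma$ by enumerating triples. Feldman et al. [12] and Kulik et al. [13] show that pairs suffice. The proof in [13] uses a differential comparison theorem and three cases. Jiang et al. [17] reach the same factor with fewer function evaluations and a longer analysis.

The simplest earlier proof for pairs that we know, and the closest to ours, is [12, Lemmas 4–6]. From it we take the comparison with the optimum minus one element, and the use of two guessed elements to pay for that loss. That proof locates the first step at which an optimal element stops fitting, and two of its lemmas split according to whether such a step exists. We avoid both splits by setting aside the heaviest unguessed optimal vertex in advance. This device appears in other analyses in [14], [13] and [12, Section 4]. We also select the guessed pair by sorting deletion losses, which reduces the final estimate to a telescoping sum.

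## III. Problem Formulation

We follow the model of [1].

**Definition 1 (Exchange Graph).** An exchange graph is a finite simple graph $(\mathcal V_{\mathsf x},\mathcal E_{\mathsf x})$ with weights $w:\mathcal V_{\mathsf x}\to\mathbb R_{>0}$. For a vertex set $S$, let $\mathsf{edges}(S)$ be the set of edges with an endpoint in $S$. We say that $S$ *covers* $F$ if $F\subseteq\mathsf{edges}(S)$.

### A. Data Exchange under a Budget

Fix a budget $b>0$ and an objective $f_{\rm e}:2^{\mathcal E_{\mathsf x}}\to\mathbb R_{\ge0}$.

*1) Edge Selection:* Let $c_w(F)$ be the least weight of a vertex set that covers $F$. The problem of interest is

$$\max_{F\subseteq\mathcal E_{\mathsf x}} f_{\rm e}(F)\quad\text{s.t.}\quad c_w(F)\le b. \tag{$\mathtt P_{\rm e}$}$$

*2) Vertex Selection:* With $f_{\rm v}(S)\triangleq f_{\rm e}(\mathsf{edges}(S))$, its companion is

$$\max_{S\subseteq\mathcal V_{\mathsf x}} f_{\rm v}(S)\quad\text{s.t.}\quad w(S)\le b. \tag{$\mathtt P_{\rm v}$}$$

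The optimal values are $\mathrm{OPT}_{\rm e}$ and $\mathrm{OPT}_{\rm v}$. An edge set or vertex set is *feasible* if it satisfies the corresponding constraint.

### B. Objective Function

**Definition 2 (NMS).** A set function $f$ is NMS if $f(\varnothing)=0$, $f(A)\le f(B)$ whenever $A\subseteq B$, and $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B$.

From now on, $f_{\rm e}$ is an arbitrary NMS function.

## IV. Algorithm and Theoretical Guarantees

This section states the results, and the Appendix proves them. The first theorem comprises Theorem 1, Lemma 1 and Theorem 2 of [1].

**Theorem 1.** For every NMS $f_{\rm e}$:

1. $f_{\rm v}$ is NMS.
2. $\mathrm{OPT}_{\rm e}=\mathrm{OPT}_{\rm v}$, and $\mathsf{edges}(S)$ is feasible whenever $S$ is. Hence applying $\mathsf{edges}$ to the output of any $\alpha$-approximation algorithm for $\mathtt P_{\rm v}$ gives an $\alpha$-approximation algorithm for $\mathtt P_{\rm e}$.

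Both parts come from the following inequality.

**Lemma 1 (Covering Inequality).** Let $k\ge0$, and let $S,C_1,\dots,C_k$ be vertex sets whose union covers $F$. Then

$$f_{\rm e}(F)\le f_{\rm v}(S)+\sum_{i=1}^k f_{\rm v}(C_i\mid S). \tag{1}$$

### A. Approximation Algorithms

The routine $\mathrm{Greedy}(Y,\beta)$ takes a budget $\beta$ and a *seed* $Y$ with $w(Y)\le\beta$. A vertex $v\notin S$ *fits* if $w(S+v)\le\beta$, and its *density* is $f_{\rm v}(v\mid S)/w(v)$.

> **Greedy$(Y,\beta)$.** Set $S\leftarrow Y$. While some vertex fits, add to $S$ a fitting vertex of largest density. Return $S$.

Ties are broken arbitrarily. The *plain* greedy rule is the same, except that it ranks vertices by $f_{\rm v}(v\mid S)$.

**Theorem 2.** For every NMS $f_{\rm e}$, each algorithm below returns a vertex set $S$ such that $f_{\rm e}(\mathsf{edges}(S))$ is at least the stated factor times $\mathrm{OPT}_{\rm e}$.

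| | Vertex weights | Algorithm | Factor |
|---|---|---|---|
| (a) | Unit | $\mathrm{Greedy}(\varnothing,t)$, for an integer $t\ge0$ | $1-e^{-t/b}$ |
| (b) | Positive | The better of $\mathrm{Greedy}(\varnothing,b)$ and the plain greedy run from $\varnothing$ with budget $b$ | $\frac{\gamma}{1+\gamma}>\frac\gamma2$ |
| (c) | Positive | For a fixed integer $s\ge2$, the best among the feasible sets of size below $s$ and the sets $\mathrm{Greedy}(Y,b)$ with $Y$ feasible of size $s$ | $\gamma$ |

The outputs in (b) and (c) are feasible, as is the output in (a) when $t\le b$.

For an integer budget, (a) with $t=b$ gives $1-1/e$. In (c), $s=3$ is the algorithm of [11] cited in [1], and $s=2$ is that of [12]. Theorem 2 thus contains every entry of [1, Table I]. All three rows follow from one estimate.

**Lemma 2 (Greedy Estimate).** Let $Y\subseteq T\subseteq\mathcal V_{\mathsf x}$ and $\tau\ge0$, and let $G$ be the output of $\mathrm{Greedy}(Y,\beta)$. Suppose that all vertices of $T\setminus S$ fit at every set $S$ of the run with $w(S\setminus Y)<\tau\,w(T\setminus Y)$. Then

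$$f_{\rm v}(G)\ge(1-e^{-\tau})f_{\rm v}(T)+e^{-\tau}f_{\rm v}(Y).$$

**Remark 1.** For unit weights and an integer budget, [1, Algorithm 1] frees budget by recomputing a vertex cover, and then continues the same greedy sequence. If it makes $b+j$ choices in total, its feasible output covers every edge incident to them. Row (a) with $t=b+j$ and (1) with $k=0$ give the factor $1-e^{-(1+j/b)}$ stated in [1].

### B. Computational Complexity

With $m$ vertices, one greedy run uses $O(m^2)$ evaluations of $f_{\rm e}$. Row (c) uses $O(m^{s+2})$. None of the algorithms in Theorem 2 evaluates $c_w$.

## V. Conclusion

For NMS objectives, the reduction of [1] and the bound on a greedy step are instances of one inequality. A comparison set fixed in advance then lets one estimate handle unit weights, general weights and enumerated seeds. The argument does not give the sharper constant of [16] or the faster algorithms of [17].

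## Appendix

### A. Proofs

**Proof of Theorem 1.**

1) We have $f_{\rm v}(\varnothing)=f_{\rm e}(\varnothing)=0$. For $A\subseteq B$, monotonicity is (1) with $k=0$, $S=B$ and $F=\mathsf{edges}(A)$. For arbitrary $A,B$, submodularity is (1) with $S=A\cap B$, blocks $A$ and $B$, and $F=\mathsf{edges}(A\cup B)$.

2) Every feasible edge set has a feasible cover, which is worth at least as much by (1) with $k=0$. Conversely, a feasible $S$ covers $\mathsf{edges}(S)$, which is therefore feasible and has the same value. So the optima agree, and $\mathsf{edges}$ preserves approximation factors. ∎

**Proof of Lemma 1.** Start from $X=\mathsf{edges}(S)$, which has value $f_{\rm v}(S)$. Merge the sets $D_i=\mathsf{edges}(S\cup C_i)$ into $X$ one at a time. The $i$th merge gains

$$
\begin{aligned}
f_{\rm e}(X\cup D_i)-f_{\rm e}(X)&\le f_{\rm e}(D_i)-f_{\rm e}(X\cap D_i)&&\text{submodularity}\\
&\le f_{\rm v}(C_i\mid S)&&X\cap D_i\supseteq\mathsf{edges}(S).
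\end{aligned}
$$

The final $X$ contains $F$, so its value is at least $f_{\rm e}(F)$. ∎

**Proof of Theorem 2.** Let $O$ be optimal for $\mathtt P_{\rm v}$. By Theorem 1, it suffices to compare the $f_{\rm v}$-value of each output with $\mathrm{OPT}\triangleq f_{\rm v}(O)$. We may assume $O\ne\varnothing$.

*(a)* Apply Lemma 2 with $Y=\varnothing$, $T=O$ and $\tau=t/b$. Its hypothesis holds because $|S|<\tau|O|\le t$ leaves room for another vertex.

For the other two rows, define the *loss* of $v\in O$ as $\lambda(v)\triangleq f_{\rm v}(O)-f_{\rm v}(O-v)\ge0$. If $v\in A\subseteq O$, submodularity for $A$ and $O-v$ gives $\lambda(v)\le f_{\rm v}(A)-f_{\rm v}(A-v)$. Removing the vertices of $A$ one by one yields

$$\sum_{v\in A}\lambda(v)\le f_{\rm v}(A)\qquad\text{for all }A\subseteq O. \tag{2}$$

Given a seed $Y\subsetneq O$, let $r$ be a heaviest vertex of $O\setminus Y$, and put $T=O-r$. If $S\supseteq Y$ and $w(S)<w(T)$, then every $u\in T\setminus S$ fits, since

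$$w(S)+w(u)<w(T)+w(r)=w(O)\le b.$$

Lemma 2 with $\tau=1$ therefore gives

$$f_{\rm v}\big(\mathrm{Greedy}(Y,b)\big)\ge\gamma\big(\mathrm{OPT}-\lambda(r)\big)+f_{\rm v}(Y)/e. \tag{3}$$

*(b)* Take $Y=\varnothing$, and let $M$ be the value returned. The plain run begins with a best feasible singleton, so $M\ge f_{\rm v}(r)\ge\lambda(r)$ by (2). Then (3) gives $M\ge\gamma(\mathrm{OPT}-M)$, which is the claim.

*(c)* If $|O|\le s$, then $O$ is itself a candidate or a seed, and the output is optimal. Otherwise, let $Y$ consist of $s$ vertices of $O$ with the largest losses. By (2), $f_{\rm v}(Y)\ge2\lambda(r)$. Then (3) gives

$$f_{\rm v}\big(\mathrm{Greedy}(Y,b)\big)\ge\gamma\,\mathrm{OPT}+(3/e-1)\,\lambda(r)\ge\gamma\,\mathrm{OPT}.\qquad∎$$

**Proof of Lemma 2.** Put $d(S)\triangleq f_{\rm v}(T)-f_{\rm v}(S)$ and $W\triangleq w(T\setminus Y)$. The claim is $d(G)\le e^{-\tau}d(Y)$. Since $d(Y)\ge0$, we may assume $d(G)>0$. By monotonicity, every set $S$ of the run then has $d(S)>0$ and $T\setminus S\ne\varnothing$. In particular, $W>0$.

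While $w(S\setminus Y)<\tau W$, the vertices of $T\setminus S$ fit. The run therefore adds a vertex $v$ whose density $\rho\ge0$ is at least each of theirs. Inequality (1), with $F=\mathsf{edges}(T)$ and singleton blocks, gives

$$d(S)\le\sum_{u\in T\setminus S}f_{\rm v}(u\mid S)\le\rho W.$$

Hence

$$d(S+v)=d(S)-\rho\,w(v)\le\Big(1-\frac{w(v)}W\Big)d(S)\le e^{-w(v)/W}d(S).$$

These steps continue until the added weight is at least $\tau W$. Multiplying their bounds shows that $d$ is then at most $e^{-\tau}d(Y)$, and later steps cannot increase it. ∎

### B. Extension to Set Systems

The proofs use only that $\mathsf{edges}(S)$ is the union of the sets $\mathsf{edges}(v)$ over $v\in S$. They apply unchanged when each $v$ stands for an arbitrary subset of a finite universe carrying an NMS function. In particular, they prove [1, Theorem 3], whose proof is omitted there.
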